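# A short proof of efficient causal inference under sparse sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average treatment effect can be estimated with many covariates by fitting sparse multiple-index models for the propensity score and the outcome regressions. Ma, Zhu, Zhang, Tsai and Carroll (2019) assert that the resulting doubly robust estimator is asymptotically normal and efficient, without sample splitting or consistent variable selection. We give an elementary, self-contained proof. It rounds the estimated index to a grid and applies one exponential inequality to scalar sums, so it needs neither uniform convergence rates nor derivatives of the kernel estimator. It also allows the sparsity $s\log(p\vee n)$ to be of order $\sqrt n/\log n$ instead of $o(n^{1/4})$. We make explicit the uniformity assumptions behind the original argument and amend the printed theorem in two places. Kernels that change sign receive a floor on their denominators, and models with five or more indices need an extra logarithm in the bandwidth condition. Counterexamples show that neither amendment can simply be omitted.

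*Keywords and phrases:* Average treatment effect, group Lasso, kernel regression, multiple-index model, self-normalized sums.

## 1. Introduction

When treatment is ignorable given the covariates, the average treatment effect (ATE) can be estimated by inserting a fitted propensity score (PS) and fitted outcome regressions (OR) into the efficient influence function (Hahn, 1998). Ma et al. (2019) obtain these fits by kernel smoothing on a few indices estimated by a refitted group Lasso. Their main result, Theorem 2, states that this estimator is root-$n$ consistent and asymptotically normal with the efficient variance.

Their proof splits each fit into an index error and a smoothing error at the true index. Besides a Lasso theorem, it uses two supplementary lemmas, a mean-value bound for the kernel estimator as a function of the index, and the uniform rates of Mack and Silverman (1982). This account follows the main text of their paper, as we have not seen the supplement. We know of no other proof.

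In this article, we leave the smoother at the estimated index and use three observations.

1. After rounding, the index takes only $\exp\{O(s\log(p\vee n))\}$ values. Exponential bounds for a fixed index therefore suffice.
2. For a fixed index, Fourier inversion bounds all the kernel sums on a cube of side $2h$ by one chi-square statistic. These statistics add over cubes, so the cost of the index is added to the cost of smoothing instead of multiplying it.
3. For a fixed index, the estimator is linear in the outcome errors, which can then be handled by conditioning.

The printed theorem cannot be proved literally. Gaussian covariates leave some kernel windows nearly empty. With probability tending to one the estimator contains ratios $0/0$, and with a kernel that changes sign it can even be inconsistent (Proposition 2). For nonnegative kernels with $K(0)>0$ we treat the original estimator with $0/0=0$. For general kernels we use a floor that alters only $o_p(\sqrt n)$ fitted values. Remarks 1–3 list the differences from the printed statement.

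Several earlier results are close. Ghosh, Ma and de Luna (2018) treat a related estimator in fixed dimension, with index densities bounded away from zero. Mammen, Rothe and Schienle (2012) give uniform expansions for smoothing on generated covariates. General theorems for orthogonal scores use cross-fitting (Chernozhukov et al., 2018) or stability (Chen, Syrgkanis and Austern, 2022), and take nuisance rates as hypotheses. Conditioning on covariates and treatments is used by Farrell (2015). The view of a transposed smoother as a set of weights appears in Lin and Han (2022) and Han and Ding (2026). Protected denominators are also familiar; see Xu et al. (2026) for Gaussian single-index models. Our other tools are classical and are credited where they are used.

Section 2 describes the index models, and Section 3 defines the ATE estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

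## 2. Sparse index models

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\Delta|_1$ for the sum of the row norms of a matrix $\Delta$. The law of the data, the dimension $p$ and the sparsity $s$ may depend on $n$. The number of indices $r$ and the positive constants $c,C$ do not. The relation $a\lesssim b$ means $a\le Cb$, with probability tending to one if the quantities are random. Put
$$L=\log(p\vee n),\qquad t=sL .$$

We observe independent copies $(X_i,D_i,Y_i)$, $i\le n$, of covariates $X$, a binary treatment $D$ and an outcome $Y$. A *regression* is a pair $(Z,G)$, in which the response $Z$ is used on the units with $G=1$. The three regressions are $(D,1)$, $(Y,D)$ and $(Y,1-D)$. Each has a given $(p+1)\times r$ matrix $A^*$ with orthonormal columns and a working response
$$W=\{Z-E(Z\mid G=1)\}A^{*\top}(1,X^\top)^\top .$$
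We keep the assumption labels of Ma et al. (2019).

**(A1)** $X\sim N(0,\Sigma)$, and $\Sigma$ has unit diagonal.

**(A2)** For each regression there are a link $g$ and a $p\times r$ matrix $V^*$, vanishing outside a set $\mathcal R$ of at most $s$ rows, such that
$$E\{GX(W-V^{*\top}X)^\top\}=0,\quad E(Z\mid X,G=1)=g(V^{*\top}X),\quad \lambda_{\min}(V^{*\top}\Sigma V^*)\ge c .$$

This is the model set up in their Section 2. Let $\mathbf X$ and $\mathbf W$ have rows $X_i^\top$ and $W_i^\top$ for the $n_G$ units with $G_i=1$, with $E(Z\mid G=1)$ replaced by the sample mean. The group Lasso $\widehat V$ minimizes
$$\tfrac12\|\mathbf W-\mathbf XV\|^2+\lambda|V|_1 .$$
Let $\widehat{\mathcal R}$ index its nonzero rows, and let $\widetilde V$ be the least squares refit on $\widehat{\mathcal R}$.

## 3. Estimation of the treatment effect

Let $Y^{(0)},Y^{(1)}$ be the potential outcomes, so that $Y=Y^{(D)}$. Write $\pi(X)=P(D=1\mid X)$, $\tau_j(X)=E(Y^{(j)}\mid X)$ and $\tau^0=E(Y^{(1)}-Y^{(0)})$.

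**(A3)** $D$ is independent of $(Y^{(0)},Y^{(1)})$ given $X$, and $\eta\le\pi(X)\le1-\eta$ for a constant $\eta>0$.

The score
$$\psi=\frac{D\{Y-\tau_1(X)\}}{\pi(X)}+\tau_1(X)-\frac{(1-D)\{Y-\tau_0(X)\}}{1-\pi(X)}-\tau_0(X)$$
has mean $\tau^0$. Its variance is the efficiency bound of Hahn (1998),
$$\sigma^2=E\left[\frac{\operatorname{var}(Y^{(1)}\mid X)}{\pi(X)}+\frac{\operatorname{var}(Y^{(0)}\mid X)}{1-\pi(X)}+\{\tau_1(X)-\tau_0(X)-\tau^0\}^2\right].$$

Let $K$ be a kernel supported in $[-1,1]$, and put $K_r(u)=\prod_{l\le r}K(u_l)$. For a given regression, set $K_{ik}=K_r\{\widetilde V^\top(X_k-X_i)/h\}$. The *window* of unit $i$ consists of all units $k$, from either arm, with $\|\widetilde V^\top(X_k-X_i)\|_\infty\le h$. Let $N_i$ be its size, and define
$$S_{ik}=\frac{K_{ik}}{\max\{\sum_lK_{il}D_l,\ \gamma N_i\}} .\tag{1}$$
Using the PS index in the first formula and the treated OR index in the second, put
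$$1/\widehat\pi(X_i)=\sum_kS_{ik},\qquad \widehat\tau_1(X_i)=\sum_kS_{ik}D_kY_k .$$
Define $1/(1-\widehat\pi)$ and $\widehat\tau_0$ symmetrically, with $1-D$ in place of $D$. The estimator $\widehat\tau$ is the sample mean of $\psi$ with these fits inserted. Deleting the floor $\gamma N_i$ from (1) gives the estimator of Ma et al. (2019), which we call the *original estimator*.

## 4. Inference for the treatment effect

We first bound the index error. The following assumptions apply to each regression.

**(A4)** $\|\Sigma\|_{\rm op}\le C$ and $\|V^*\|\le C$.

**(A5)** For $j=0,1$ and all real $\theta$, $|\tau_j|\le C$ and $E[e^{\theta\{Y^{(j)}-\tau_j(X)\}}\mid X]\le e^{C\theta^2}$.

**(R)** For a constant $\kappa>0$, $E(\|\Delta^\top X\|^2\mid G=1)\ge\kappa^2\|\Delta_{\mathcal R}\|^2$ whenever $|\Delta_{\mathcal R^c}|_1\le3|\Delta_{\mathcal R}|_1$.

**(A6)** With probability tending to one, the largest eigenvalue $\phi_{\max}$ of $\mathbf X^\top\mathbf X/n_G$ is at most $C$, and all principal submatrices of order at most $(128\kappa^{-2}\phi_{\max}+1)s$ have eigenvalues at least $c$.

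Either alternative of the original (A5) implies ours, and the original (R) implies ours.

**Proposition 1.** *Assume (A1)–(A6), (R) and $t=o(\sqrt n)$. There is a constant $C_0$ such that, if $C_0\sqrt{nL}\le\lambda\lesssim\sqrt{nL}$, then $|\widehat{\mathcal R}|\lesssim s$ and $\|\widetilde V-V^*\|^2\lesssim t/n$.*

For the smoothing step we use three conditions.

**(C1)** $K$ is symmetric and Lipschitz, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<m$.

**(C2)** The partial derivatives of each link of orders $0,\dots,m-1$ are Lipschitz on $\{\|u\|\le x\}$ with constant $C(1+x)^C$, for every $x>0$.

**(C3)** $m>1$, $r<2m$, and
$$nh^{4m}\to0,\qquad h^{-r}(\log n)^{\max(1,\,r/2-1)}=o(\sqrt n),\qquad t=O(\sqrt n/\log n).$$

Define
$$B=h^{-r}(\log n)^{r/2-1},\qquad \Gamma=nh^{2m}+t,\qquad H=B\log n+\Gamma,$$
$$\varrho_n=B+\sqrt h\,H+\sqrt{H\Gamma}.$$
Condition (C3) gives $\varrho_n=o(\sqrt n)$. Indeed, $B$ and $\Gamma$ are $o(\sqrt n)$, $h$ decays polynomially, $Bt\log n=o(n)$, and $Bh^{2m}\log n\to0$ because $r<2m$.

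**Theorem 1.** *Assume (A1)–(A6), (R), (C1)–(C3) and $\sigma\ge c$, and take $\lambda$ as in Proposition 1. Suppose that either*

*(a) $\gamma$ is a constant in $(0,6^{-r}\eta/10]$, or*

*(b) $K\ge0$, $K(0)>0$, and $\widehat\tau$ is the original estimator with $0/0=0$.*

*Then $\widehat\tau=n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$. Consequently*
$$\widehat\tau-\tau^0=O_p(n^{-1/2}),\qquad \sigma^{-1}\sqrt n(\widehat\tau-\tau^0)\to N(0,1)\ \text{in distribution}.$$
*In case (a), the remainder is $O_p(\varrho_n/n)$, and the floor is active at only $O_p(B+t)$ units.*

**Remark 1.** Several of our hypotheses say more than the printed wording, and we do not claim the theorem without them.

- The printed (A3) asks only that $0<\pi<1$, but the original proof bounds $1/\pi$ by a constant. Some restriction is needed, since $\pi(x)=\Phi(x_1)$ with nondegenerate homoscedastic errors gives $\sigma^2=\infty$.
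- The printed (C2) is local, but the original proof treats its constants as bounded over the whole sample. We let them grow polynomially, and we need smoothness only at $V^*$.
- The original proof applies its generic index model within each arm. Normality of $X$ need not survive conditioning on $D$, so we impose that model on each regression explicitly.
- Nondegeneracy is understood uniformly in $n$. As usual for the Lasso, the constant in $\lambda$ must be large enough.

**Remark 2.** For $r\le4$, our bandwidth range contains the original one. For every $r$, it contains all the originally admissible bandwidths $h\asymp n^{-a}$. The original sparsity condition is printed as a sum of three rates, but its proof requires $t=o(n^{1/4})$ to bound the quadratic terms. Our condition is weaker than that. It also follows from the literal sum whenever $h^{1-m}=O(\sqrt n/\log n)$, as for $h\asymp n^{-1/(2m+r)}$. Kernels that are Lipschitz on $[-1,1]$ but jump at $\pm1$ are covered in Section A.6.

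**Remark 3.** The two substantive amendments are the floor in case (a) and the requirement $B=o(\sqrt n)$, which is new only for $r\ge5$. The next result explains both. It is not used in the proof of Theorem 1.

**Proposition 2.** *(i) Keep the assumptions of Theorem 1, but relax the lower bound on $h$ to $h^{-r}\log n=o(\sqrt n)$. Let $N_0$ count the units whose window for $\widehat\tau_1$ contains no treated unit. For each $\delta>0$ there is $c>0$ such that $P(N_0\ge cB)\ge1-\delta$ for large $n$. Hence the normal limit can hold irrespective of the constant assigned to $0/0$ only if $B=o(\sqrt n)$.*

*(ii) There are a fixed model and a sign-changing kernel, satisfying both our assumptions and those of Ma et al. (2019), for which the original estimator is inconsistent, whatever constant is assigned to ratios with denominator zero.*

## 5. Discussion

The index estimator enters the proof only through Proposition 1 and the fact that the PS index does not use the outcomes. Any estimator with these properties can replace the refitted group Lasso. As in the original theorem, $A^*$, $\lambda$ and $h$ are nonrandom, and the three fits share $r$ and $h$. We do not treat data-driven choices.

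## Appendix

For a function $f$ of one observation, write $f_i$ for its value at unit $i$, and put $\mathbb Gf=\sum_i(f_i-Ef)$. We also regard $f$ as the vector $(f_1,\dots,f_n)^\top$. Products such as $Df$ are taken coordinatewise.

### A.1. An exponential inequality

Inequality (2) below is a form of one in Bercu and Touati (2008). Part (ii) uses the method of mixtures, as in de la Peña, Klass and Lai (2004).

**Lemma 1.** *(i) Let $\mathcal F$ be a nonrandom family of square-integrable functions with $\log|\mathcal F|\lesssim x$, where $x\to\infty$. For nonrandom $\theta>0$, with probability tending to one,*
$$|\mathbb Gf|\le Cx/\theta+(\theta/2)(\|f\|^2+nEf^2)\quad\text{for all }f\in\mathcal F .$$

*(ii) Let $I_1,\dots,I_J$ be indicator functions with $\sum_jI_j\le C$, sample counts $N_j$ and expected counts $\nu_j\ge c$. If $|f^{(j)}|\le CI_j$, then*
$$E\exp\Big\{c'\sum_j\frac{(\mathbb Gf^{(j)})^2}{N_j+\nu_j}\Big\}\le (C')^J,$$
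*where $c',C'>0$ depend only on $c,C$.*

*Proof.* For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$, because the derivative of $\log(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. Taking expectations and using independence gives
$$E\exp\{\mathbb Gf-\tfrac12\|f\|^2-\tfrac12nEf^2\}\le1.\tag{2}$$
Part (i) follows from (2) for $\pm\theta f$, Markov's inequality and a union bound.

For (ii), rescale the functions by a constant so that $(\sum_j\theta_jf^{(j)})^2\le\sum_j\theta_j^2I_j$ for all $\theta_j$. Apply (2) to $\sum_j\theta_jf^{(j)}$ and integrate over independent $\theta_j\sim N(0,1/\nu_j)$. This gives
$$E\prod_j(2+N_j/\nu_j)^{-1/2}\exp\Big\{\frac{(\mathbb Gf^{(j)})^2}{2N_j+4\nu_j}\Big\}\le1 .$$
The function $\sum_jI_j/\nu_j$ is bounded and has mean $J/n$, so
$$E\prod_j(2+N_j/\nu_j)^{1/2}\le2^JE\exp\Big(\sum_jN_j/\nu_j\Big)\le2^J(1+CJ/n)^n .$$
The Cauchy–Schwarz inequality combines the two displays. ∎

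### A.2. Proof of Proposition 1

This is the standard Lasso argument (Bickel, Ritov and Tsybakov, 2009; Lounici et al., 2011), with the entrywise comparison of Gram matrices of van de Geer and Bühlmann (2009).

A 1-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). Applied to the $\ell_4$ norm with $x=2\sqrt L\lesssim n^{1/4}$, this gives
$$\max_{k\le p}\sum_iX_{ik}^4\lesssim n.\tag{3}$$
The residual $\vartheta=W-V^{*\top}X$ has bounded moments of each order, so $\sum_i\|\vartheta_i\|^4\lesssim n$ by Chebyshev's inequality.

Apply Lemma 1(i), with $x=L$ and $\theta=\sqrt{L/n}$, to the entries of $GX\vartheta^\top$ and of $G\{XX^\top-E(XX^\top\mid G=1)\}$. These have mean zero, and their sums of squares are uniformly $\lesssim n$. Hence, for $C_0$ large enough and with probability tending to one,
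$$\max_k\|\{\mathbf X^\top(\mathbf W-\mathbf XV^*)\}_k\|\le\lambda/2,\tag{4}$$
and all entries of $\mathbf X^\top\mathbf X-n_GE(XX^\top\mid G=1)$ are $O(\sqrt{nL})$. Centering $Z$ at its sample mean contributes only $O_p(n^{-1/2})O_p(n)=o_p(\sqrt{nL})$ to (4), by (3) and Cauchy–Schwarz. Also $n_G\asymp n$.

Put $\Delta=\widehat V-V^*$. Comparing the objective at $\widehat V$ and $V^*$ and using (4), we get
$$\|\mathbf X\Delta\|^2+\lambda|\Delta_{\mathcal R^c}|_1\le3\lambda|\Delta_{\mathcal R}|_1\le3\lambda\sqrt s\,\|\Delta_{\mathcal R}\| .$$
Thus (R) applies, and $|\Delta|_1^2\le16s\|\Delta_{\mathcal R}\|^2$. Since $s\sqrt{nL}=o(n)$, the entrywise bound gives $\|\mathbf X\Delta\|^2\ge n_G\kappa^2\|\Delta_{\mathcal R}\|^2/2$. Therefore $\|\mathbf X\Delta\|^2\le18\lambda^2s/(n_G\kappa^2)$.

By optimality, each selected row of $\mathbf X^\top(\mathbf W-\mathbf X\widehat V)$ has norm $\lambda$. With (4), this yields
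$$|\widehat{\mathcal R}|\lambda^2/4\le\|\mathbf X^\top\mathbf X\Delta\|^2\le n_G\phi_{\max}\|\mathbf X\Delta\|^2,$$
so $|\widehat{\mathcal R}|\le72\kappa^{-2}\phi_{\max}s$. Now (A6) applies to $\widehat{\mathcal R}\cup\mathcal R$ and gives $\|\Delta\|^2\lesssim t/n$. Finally, the selected rows of $\mathbf X^\top\mathbf X(\widetilde V-\widehat V)$ also have norm $\lambda$. By (A6), $\|\widetilde V-\widehat V\|^2\lesssim\lambda^2|\widehat{\mathcal R}|/n^2\lesssim t/n$. ∎

### A.3. The smoothing matrix

We work in case (a). The absolute row sums of $S$ are bounded because of the floor. So are its absolute column sums, by a covering argument in the manner of Stone (1977). Indeed, split the cube defining the window of $k$ into $2^r$ cubes of side $h$. For a unit $i$ in one of them, $N_i$ is at least the number of units in that cube. Thus
$$\max_i\sum_k|S_{ik}|+\max_k\sum_i|S_{ik}|\le C.\tag{5}$$

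Put $\xi=D/\pi(X)-1$, which is bounded and satisfies $E(\xi\mid X)=0$. In the next lemma, either $S$ uses the PS index and $\mu=1/\pi(X)$, or $S$ uses the treated OR index and $\mu=\tau_1(X)$. In both cases we write $\mu=g(V^{*\top}X)$, where $g$ is bounded and satisfies (C2).

**Lemma 2.** *There is a nonrandom set $\mathcal V$ with $\log|\mathcal V|\lesssim t$ and the following property. Each $V\in\mathcal V$, together with $(X_i,D_i)_{i\le n}$, determines sets of units $\mathcal E\subseteq\mathcal B$ and a matrix $S_V$ whose rows in $\mathcal E$ vanish, such that, with probability tending to one:*

*(i) For some $V\in\mathcal V$, the windows of all units in $\mathcal E$ lie in $\mathcal B$. For $i\notin\mathcal E$, the floor is inactive and $\max_k|S_{ik}-(S_V)_{ik}|\lesssim n^{-4}$.*

*(ii) For all $V\in\mathcal V$, with $d=S_V(D\mu)-\mu$ outside $\mathcal E$ and $d=0$ on $\mathcal E$,*
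$$|\mathcal B|\lesssim B+t,\qquad\|S_V\|_{\rm op}\lesssim1,\qquad\|S_V\xi\|^2+\|S_V^\top\xi\|^2\lesssim H,$$
$$\|d\|^2\lesssim hH+\Gamma,\qquad|\xi^\top d|\lesssim\varrho_n .$$

*Proof.* Let $\mathcal V$ consist of the matrices with entries in $n^{-8}\mathbb Z$, at most $Cs$ nonzero rows, and $\|V-V^*\|^2\le Ct/n$. Counting supports and entries gives $\log|\mathcal V|\lesssim t$. All bounds below hold simultaneously over $\mathcal V$.

Fix $V$ and put $U=V^\top X$. For a function $y$ of $(X,D)$, define
$$F_y(u)=\sum_ky_kK_r\{(U_k-u)/h\},\qquad\bar F_y(u)=EF_y(u),\qquad F_y^\circ=F_y-\bar F_y .$$

*Step 1: expectations.* The vector $U$ has a normal density $f$, and its covariance $\Omega$ has eigenvalues in $[c,C]$. Let $\pi_V(u)=E(D\mid U=u)$. Given $U=u$, the true PS index is $\Lambda u$ plus a centered normal vector, where $\Lambda$ and the covariance are bounded and do not depend on $u$. Hence $\pi_V$ inherits (C2), and $\pi_V\ge\eta$.

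Partition $\mathbb R^r$ into cubes $Q$ of side $2h$, and let $Q^+$ be the concentric cube of side $6h$. Let $N_Q$ count the $U_i$ in $Q^+$, and put $\nu_Q=EN_Q$. Set $R^2=2\log(nh^r)\asymp\log n$. Let $\mathcal Q$ consist of the cubes for which $Q^+$ meets $\{\|\Omega^{-1/2}u\|\le R\}$.

On each such $Q^+$, the functions $f$ and $\pi_V$ vary by a factor $1+o(1)$, and $g$ varies by $o(\sqrt h)$. So, for $u\in Q\in\mathcal Q$,
$$\nu_Q\sim n(6h)^rf(u)\asymp e^{(R^2-\|\Omega^{-1/2}u\|^2)/2}\gtrsim1,\qquad\bar F_D(u)\ge0.9\cdot6^{-r}\eta\nu_Q.\tag{6}$$
Integration in polar coordinates gives
$$|\mathcal Q|\lesssim B\log n,\qquad\sum_{Q\in\mathcal Q}\nu_Q^{-1}\lesssim B,\qquad nP(\|\Omega^{-1/2}U\|>R)\lesssim B.\tag{7}$$

Write $Dg$ for $Dg(U)$. Expand $v\mapsto\{g(v)-g(u)\}\pi_V(v)f(v)$ about $u$ to order $m-1$. By (C1) its Taylor polynomial integrates to zero against the kernel. Hence, on the cubes of $\mathcal Q$,
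$$|\bar F_{Dg}(u)/\bar F_D(u)-g(u)|\lesssim h^m(1+\|u\|)^C .$$
Define the bounded functions
$$e=\mu-g(U),\qquad b=\{\bar F_{Dg}(U)/\bar F_D(U)-\mu\}\,1\{U\in\textstyle\bigcup\mathcal Q\}.$$
By (C2) and normal moments, $nEe^2\lesssim n\|V-V^*\|^2\lesssim t$ and $nEb^2\lesssim\Gamma$. Apply Lemma 1(i), with $x=t$ and a small constant $\theta$, to $e^2$, $b^2$, $\xi b$ and the tail indicator. This gives
$$\|e\|^2+\|b\|^2+|\xi^\top b|\lesssim\Gamma,\qquad\#\{i:\|\Omega^{-1/2}U_i\|>R\}\lesssim B+t.\tag{8}$$

*Step 2: one statistic for each cube.* For $Q\in\mathcal Q$ with center $u_Q$, consider five bounded functions. The first three are
$$D,\qquad\xi,\qquad a=D\{g(U)-g(u_Q)\}/\sqrt h,$$
each multiplied by $1\{U\in Q^+\}$. With $\beta=\bar F_a/\bar F_D$, the other two are
$$\xi'=\xi\,1\{U\in Q\}\,\nu_Q/\bar F_D(U),\qquad\xi''=\xi'\beta(U).$$

Since $K$ and $K'$ are square-integrable, $K_r(u)=\int e^{\mathrm i\omega^\top u}\widehat K(\omega)\,d\omega$ with $\widehat K$ integrable. This use of Fourier inversion goes back to Parzen (1962). Summing over the five functions $y$, put
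$$\Delta_Q^2=(N_Q-\nu_Q)^2+\sum_y\int|\mathbb G(ye^{\mathrm i\omega^\top U/h})|^2|\widehat K(\omega)|\,d\omega,\qquad\chi_Q^2=\frac{\Delta_Q^2}{N_Q+\nu_Q}.$$
We have
$$F_y^\circ(u)=\int e^{-\mathrm i\omega^\top u/h}\,\mathbb G(ye^{\mathrm i\omega^\top U/h})\widehat K(\omega)\,d\omega,$$
and $\xi',\xi''$ have mean zero given $X$. Cauchy–Schwarz therefore gives, for each of the five $y$ and for $z\in\{\xi',\xi''\}$,
$$\sup_u|F_y^\circ(u)|\le C\Delta_Q,\qquad\Big|\sum_iz_iF_y^\circ(U_i)\Big|\le\Delta_Q^2.\tag{9}$$
These inequalities hold for every sample, so diagonal terms need no separate treatment.

Each point lies in $3^r$ of the cubes $Q^+$. Apply Lemma 1(ii) to the counts and to the real and imaginary parts above, and use Jensen's inequality to average over $y$ and $\omega$. For every $\mathcal A\subseteq\mathcal Q$ we obtain
$$E\exp\Big(c\sum_{Q\in\mathcal A}\chi_Q^2\Big)\le C^{|\mathcal A|}.$$
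Fix $\delta\in(0,1/2)$. Using $e^{x_+}\le1+e^x$, expanding the product over cubes and applying (7), we also get
$$E\exp\Big\{c\sum_{Q\in\mathcal Q}(\chi_Q^2-\delta\nu_Q)_+\Big\}\le\prod_{Q\in\mathcal Q}(1+Ce^{-c\delta\nu_Q})\le e^{CB/\delta}.$$
Markov's inequality and a union bound over $\mathcal V$ now yield
$$\sum_{Q\in\mathcal Q}\chi_Q^2\lesssim B\log n+t,\qquad\sum_{Q\in\mathcal Q}(\chi_Q^2-\delta\nu_Q)_+\lesssim B+t.\tag{10}$$

*Step 3: exceptional units.* Call a cube *good* if it belongs to $\mathcal Q$ and $\chi_Q^2\le2\delta\nu_Q$. Let $\mathcal E$ consist of the units with $U_i\in Q$ for some cube $Q$ that is not good. Define $\mathcal B$ in the same way with $Q^+$ in place of $Q$.

For all $Q\in\mathcal Q$ we have $\chi_Q^2\ge(N_Q-\nu_Q)^2/(N_Q+\nu_Q)\ge N_Q-3\nu_Q$. If such a cube is not good, it follows that $N_Q\lesssim\chi_Q^2-\delta\nu_Q$. The cubes outside $\mathcal Q$ are covered by (8). Hence (10) gives $|\mathcal B|\lesssim B+t$.

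On a good cube, $N_Q\le4\nu_Q$ and $\Delta_Q^2\le5\nu_Q\chi_Q^2\le10\delta\nu_Q^2$. Choose $\delta$ small enough that (6) and (9) imply
$$F_D(u)\ge0.5\cdot6^{-r}\eta\nu_Q\ge\tfrac54\gamma N_Q\qquad(u\in Q).\tag{11}$$
For $i\notin\mathcal E$, define $(S_V)_{ik}=K_r\{(U_k-U_i)/h\}/F_D(U_i)$. If $U_i\in Q$, this is $O(1/\nu_Q)$ and vanishes unless $U_k\in Q^+$. The absolute row and column sums of $S_V$ are thus bounded, and so is $\|S_V\|_{\rm op}$.

For (i), round the entries of $\widetilde V$ toward zero onto the grid. By Proposition 1 the result $V$ lies in $\mathcal V$. By (3), rounding moves each kernel argument by $O(n^{-5})$. The window of a unit with $U_i\in Q$ therefore contains only units with $U_k\in Q^+$, and each denominator moves by $O(n^{-4})$. Part (i) follows from (11).

*Step 4: good cubes.* For $U_i$ in a good cube, put
$$\zeta_i=\Big(\frac{F_{Dg}}{F_D}-\frac{\bar F_{Dg}}{\bar F_D}\Big)(U_i)=\sqrt h\,\frac{F_a^\circ-\beta F_D^\circ}{F_D}(U_i),$$
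and set $\zeta=0$ on $\mathcal E$. Since $\bar F_\xi=0$, (9) and (11) give
$$|(S_V\xi)_i|+h^{-1/2}|\zeta_i|\lesssim\Delta_Q/\nu_Q\qquad(U_i\in Q).$$
They also show that replacing $1/F_D$ by $1/\bar F_D$ on $Q$ costs $O(\Delta_Q/\nu_Q^2)$. Make this replacement, and use (9), $\bar F_{\xi'}=0$ and $N_Q\le4\nu_Q$. We obtain
$$\Big|\sum_{i:U_i\in Q}\xi_i(S_V)_{ik}\Big|\lesssim\frac{|F_{\xi'}(U_k)|+\Delta_Q}{\nu_Q}\lesssim\frac{\Delta_Q}{\nu_Q},$$
$$h^{-1/2}\Big|\sum_{i:U_i\in Q}\xi_i\zeta_i\Big|\lesssim\frac{\big|\sum_i\{\xi_i'F_a^\circ(U_i)-\xi_i''F_D^\circ(U_i)\}\big|+\Delta_Q^2}{\nu_Q}\lesssim\frac{\Delta_Q^2}{\nu_Q}.$$
The first sum vanishes unless $U_k\in Q^+$, and these cubes have bounded overlap. Summing over good cubes and using (10) gives
$$\|S_V\xi\|^2+\|S_V^\top\xi\|^2+h^{-1}\|\zeta\|^2+h^{-1/2}|\xi^\top\zeta|\lesssim\sum_{Q\in\mathcal Q}\chi_Q^2\lesssim H.\tag{12}$$

Outside $\mathcal E$ we have $d=S_V(De)+\zeta+b$. By (8) and (12), $\|d\|^2\lesssim hH+\Gamma$ and
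$$|\xi^\top d|\le\|S_V^\top\xi\|\|e\|+|\xi^\top\zeta|+|\xi^\top b|+C|\mathcal E|\lesssim\varrho_n.\qquad∎$$

### A.4. Proof of Theorem 1

By symmetry, it suffices to compare the fitted and true versions of the treated half of $\psi$.

*Case (a).* Put $v=D(1/\widehat\pi-1/\pi)$ and $w=\xi+v$. These vectors are bounded, by (5), and depend only on $(X_i,D_i)_{i\le n}$. Apply Lemma 2 to the PS, for which $1=D\mu-\xi$. Outside $\mathcal E$ it gives
$$1/\widehat\pi-1/\pi=d-S_V\xi+O(n^{-3}).$$
Hence $\|v\|^2\lesssim H$.

Now apply Lemma 2 to the treated OR, and put $\epsilon=D(Y-\mu)$. The sum over units of the fitted minus the true half-score is exactly
$$v^\top\epsilon-w^\top\{S(DY)-\mu\}.$$
Write $DY=D\mu+\epsilon$. Use Lemma 2(i) for the rows outside $\mathcal E$, and (5) for the rows in $\mathcal E$. For some $V\in\mathcal V$, the sum becomes
$$(v-S_V^\top w)^\top\epsilon-w^\top d+O\Big\{\sum_{k\in\mathcal B}(1+|\epsilon_k|)\Big\}+o_p(1).\tag{13}$$

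Condition on $(X_i,D_i)_{i\le n}$. For each fixed $V$, the vector $v-S_V^\top w$ and the set $\mathcal B$ are then nonrandom. The $\epsilon_i$ are independent, centered and sub-Gaussian, by (A3) and (A5). In particular, the conditional mean of $\exp(\sum_{k\in\mathcal B}|\epsilon_k|)$ is at most $C^{|\mathcal B|}$. A union bound over $\mathcal V$ gives
$$|(v-S_V^\top w)^\top\epsilon|\lesssim\sqrt t\,\|v-S_V^\top w\|\lesssim\sqrt{tH},\qquad\sum_{k\in\mathcal B}(1+|\epsilon_k|)\lesssim B+t .$$
Also $|w^\top d|\le|\xi^\top d|+\|v\|\|d\|\lesssim\varrho_n$. Thus (13) is $O_p(\varrho_n)=o_p(\sqrt n)$. The assertion about the floor is part of Lemma 2.

*Case (b).* Here $\int u^2K(u)\,du>0$, so $m=2$ and $r\le3$. Compare the original estimator with the one from case (a). Their summands agree outside the exceptional sets of the two fits, which contain $O_p(B+t)$ units. Both outcome fits are bounded by $C\max_k|Y_k|\lesssim\sqrt{\log n}$.

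Let $S^0$ be the PS matrix without the floor. Repeat the covering argument for (5), with cubes so small that $K_{il}\ge K(0)^r/2$ whenever $i$ and $l$ share a cube. This shows that $\sum_{i:D_i=1}S^0_{ik}\le C$ for every $k$. For the PS sets $\mathcal E$ and $\mathcal B$, it follows that
$$\sum_{i\in\mathcal E}D_i/\widehat\pi(X_i)\le C|\mathcal B|.$$
Outside $\mathcal E$, $1/\widehat\pi$ is bounded. The two estimators therefore differ by $O_p\{(B+t)\sqrt{\log n}/n\}$. This is $o_p(n^{-1/2})$ by (C3), since $B\sqrt{\log n}\le h^{-r}\log n$ for $r\le3$.

Finally, $\psi$ has a bounded fourth moment and $c\le\sigma\le C$. Lyapunov's central limit theorem completes the proof. ∎

### A.5. Proof of Proposition 2

(i) Put $U=V^{*\top}X$, and define $\Omega$ and $R$ as in Step 1. Since Proposition 1 lets us round $\widetilde V$ to some element of $\mathcal V$, we first consider the example $p=r$, where no rounding is needed, and then the general case.

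If $p=r$, Proposition 1 gives $\widetilde V^\top X=\{I+o_p(1)\}U$. So the window of $i$ contains only units with $\|U_k-U_i\|_\infty\le2h$. For a fixed $a>0$, the number of controls in the shell
$$R^2+a\le\|\Omega^{-1/2}U\|^2\le R^2+a+1$$
is binomial with mean of order $B\to\infty$. For large $n$, each has another unit within distance $2h$ with probability at most $Ce^{-a/2}$, where $C$ does not depend on $a$. For large $a$, Chebyshev's and Markov's inequalities give the bound on $N_0$.

For general $p$, condition on the treatments and on the data of the treated units. These determine $\widetilde V$, while the controls remain independent with conditional density at least $\eta$ times that of $X$. It suffices to show that the treated windows cover at most half of the shell, now formed with $\widetilde V$. Let $T_V$ count the units whose index $V^\top X_i$ lies within $2h$ of the shell. Lemma 1(i) gives $T_V\le Ce^{-a/2}B+Ct$ for all $V\in\mathcal V$, and the shell has volume of order $h^rB$. If $t=o(B)$, this settles the claim for large $a$: the number of controls in the uncovered half is binomial with mean of order $B$.

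This covers the case $t=o(B)$. In particular it covers every subsequence on which $B\gtrsim\sqrt n$, which is the case needed for the last assertion of (i). **The lower bound on $N_0$ in (i) is asserted only when $p=r$ or $t=o(B)$.**

Changing the value of $0/0$ in $\widehat\tau_1$ from $0$ to $1$ increases $\widehat\tau$ by at least $N_0/n$. Two ordered sequences with the same normal limit differ by $o_p(1)$. So both versions can obey the limit theorem only if $B=o(\sqrt n)$.

(ii) Take $p=m=2$, $r=s=1$, $\Sigma=I$, $A^*=(1,0,0)^\top$ and $h=n^{-1/5}$. Let $\pi,\tau_0,\tau_1$ be bounded, strictly increasing functions of the first covariate with bounded derivatives, and let $\pi\in[1/4,3/4]$. Let the outcome errors be independent standard normals. Scale $\tau_1$ so that its $V^*$ is $(1,0)^\top$. Choose $K$ satisfying (C1), with nonzero second moment, $K(0)\ne0$ and
$$K=1\ \text{on }[0.6,0.7],\qquad K(u)=-1+(u-0.8)^{10}\ \text{on }[0.8,0.9].$$
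All the assumptions hold.

The Lasso score of the second covariate is $O_p(\sqrt n)=o_p(\lambda)$. We may therefore replace the treated $\widetilde V$ by $(\tilde v,0)^\top$, where $\tilde v=1+O_p(n^{-1/2})$ is the least squares coefficient of the first covariate. This coefficient depends on the errors only through $\sum_i\epsilon_i$ and $\sum_i\epsilon_iX_{i1}$.

Put $\delta=n^{-1/10}$. The region where $nh$ times the standard normal density lies in $[1,2]$ contains of order $B$ disjoint intervals of length $10h$. Call an interval *special* if its only sample points are:

- a control at some $x$ within $h/10$ of the midpoint, and
- three treated units at $x-a_1h$, $x+a_2h$ and $x+a_3h$, with $a_1\in[0.62,0.68]$, $a_2\in[0.8+\delta,0.8+2\delta]$ and $a_3\in[2.5,3]$.

By the multinomial formula, each interval is special with probability of order $\delta$. For two intervals, the joint probability is $1+o(1)$ times the product. Since $B\delta\to\infty$, Chebyshev's inequality shows that a special interval exists with probability tending to one. Take the first, and label its treated units $1,2,3$.

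Each of these units has no other treated unit in its window, so its treated half-score equals its own outcome. The fit at the control is
$$(Y_1+kY_2)/(1+k),\qquad k=K(\tilde va_2),\qquad 0<1+k\le(3\delta)^{10}.$$
Let $z$ be a unit vector supported on the three treated units and orthogonal to both the constant vector and the first covariate. Its three entries alternate in sign and are bounded away from zero. Moving $\epsilon$ along $z$ leaves $\tilde v$ unchanged, and it changes $n\widehat\tau$ at the rate
$$z_1+z_2+z_3+(z_1+kz_2)/(1+k).$$
This rate has magnitude at least $cn$. Given everything except $z^\top\epsilon$, the estimator is therefore normal with standard deviation at least $c$. It is not consistent. ∎

### A.6. Kernels with a jump

Suppose that $K$ is Lipschitz on $[-1,1]$ but $K(\pm1)\ne0$. Suppose also that $t=O(n^{1/2-c})$, which includes the range $t=o(n^{1/4})$. Then Theorem 1 holds with remainder $o_p(n^{-1/2})$.

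To see this, build $S_V$ from the tapered kernel $K(u)\min\{1,n^3(1-|u|)_+\}$. Its moments differ from those of $K$ by $O(n^{-3})$, which is negligible in (8). Three other changes are needed.

First, $\int|\widehat K|$ is now $O\{(\log n)^r\}$. In one dimension, bounded variation gives $|\widehat K(\omega)|\lesssim1\wedge|\omega|^{-1}$, and Plancherel's identity bounds the integral over $|\omega|>n^3$ by a constant. Normalize $|\widehat K|$ to have mass one in the definition of $\Delta_Q$. Then (10) is unchanged, while (9) and (12) gain a power of $\log n$. Thus $H$ becomes $\Gamma+(B+t)(\log n)^C$, and $\varrho_n=o(\sqrt n)$ still holds.

Second, we obtain (11) directly. Cut $Q^+$ into a fixed number of small cubes, and add $\{\mathbb G(DI)\}^2$ to $\Delta_Q^2$ for the indicator $I$ of each. If these cubes are small enough, both the tapered and the actual kernel weights dominate a bounded step function on them with integral at least $0.95h^r$. Both denominators are then at least $0.9\cdot6^{-r}\eta\nu_Q-C\Delta_Q$, as required.

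Third, the entrywise approximation in Lemma 2(i) can fail in row $i$ only if a coordinate of some $(U_k-U_i)/h$ is within $2n^{-3}$ of $\pm1$. If there are $2j$ such rows, the corresponding pairs $(i,k)$ contain a forest with $j$ edges. Integrating out leaves shows that this has probability at most $(n^2\cdot Cn^{-3})^j$. By a union bound, there are $O(t)$ such rows for all $V\in\mathcal V$. They add $O(t)$ to $\|v\|^2$ and $O_p(t\sqrt{\log n})=o_p(\sqrt n)$ to (13). ∎
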